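# End-conditioned DeepONets: the worst-case cost of giving up the hypernetwork is cubic for curved spline activations and exponential for ReLU

Claude

*Autonomous unpublished manuscript*

## Abstract

Operator networks differ in how the input function reaches the target network, which represents the output function. HyperDeepONet generates every layer of this network. DeepONet, Shift-DeepONet, flexDeepONet and NOMAD generate only parts of its first and last layers. We determine how much this difference can be worth. We consider fully connected target networks without skip connections, count only their parameters, and ask for the smallest architecture that reaches every positive $L^2$ accuracy.

Suppose that $N$ parameters suffice for HyperDeepONet. If the activation is a continuous, non-polynomial spline with a piece of degree at least two, then $O(N^3)$ parameters suffice for NOMAD, and there is a moving front in two variables for which all four models need $\Omega(N^3)$. For ReLU and one query variable, the worst-case cost is $2^{\Theta(N)}$. For ReLU and the linear advection of $n$ pulses over $K$ periods, HyperDeepONet needs $O(n+\log K)$ parameters, while the best of the four models needs $\Theta(\min\{nK,\ n^2\log K/\log n\})$. The lower bounds place no restriction on the weights, the depth or the branch net.

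## 1 Introduction

Operator learning approximates maps between function spaces, such as the solution operators of partial differential equations. A model of the DeepONet family (Lu et al., 2021) answers a query $y$ by evaluating a *target network* whose parameters depend on the input function $u$. This network is evaluated once per query, so its size matters most when the output is needed at many points.

Lee, Cho and Hwang (2023) classified these models by where $u$ enters the target network. DeepONet uses the last layer, and NOMAD (Seidman et al., 2022) uses the first. Shift-DeepONet (Hadorn, 2022) and flexDeepONet (Venturi & Casey, 2023) use both. We call all four models *end-conditioned*. Lee et al. proposed HyperDeepONet, in which a hypernetwork (Ha et al., 2017) generates every layer, and argued that it needs a smaller target network than all the variants.

Their estimates leave the size of this advantage open. Consider $r$-smooth operators with $d_y$ query variables. Under norm assumptions, their lower bound for DeepONet, Shift-DeepONet and one-dimensional flexDeepONet is $\Omega(\epsilon^{-d_y/r})$. The upper bound they quote for HyperDeepONet is $O(\epsilon^{-d_y/r})$, which has the same order. Their bound for NOMAD, taken from Galanti & Wolf (2020), requires bounded weights.

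In this study, we compare the models one operator at a time, as the error tends to zero. The main obstruction is that an end-conditioned network must carry the input to the layer where it is needed. We prove that no encoding avoids this cost. Our contributions are as follows.

- For spline activations with a curved piece, NOMAD can replace any HyperDeepONet target network of size $N$ by one of size $O(N^3)$ (Theorem 1). There is an operator with two query variables for which every end-conditioned model needs size $\Omega(N^3)$ (Theorem 2). The cubic law is therefore sharp up to constants.

- For ReLU and one query variable, the worst-case cost is $2^{\Theta(N)}$, even when the input is a single number (Theorem 3).

- For ReLU and long-time linear advection, we find the optimal end-conditioned size for every number of pulses and periods (Theorem 4). Here the accuracy threshold is explicit, and it is inverse polynomial when the depth is bounded.

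## 2 Related work

The closest work is that of Galanti & Wolf (2020), on which the analysis of Lee et al. rests. They separate hypernetworks from first-layer embeddings on the unit ball of $C^1$. They assume norm bounds on the networks, and that no non-constant target is exactly representable. We need neither assumption, and we also allow the first-layer weights and the whole last layer to be generated. They remark that an embedding cannot emulate a hypernetwork. Theorems 1–3 give the cost of approximate emulation once the weights are unrestricted.

Lanthaler et al. (2023) proved that linear reconstruction is inefficient for moving discontinuities, and that Shift-DeepONet handles a single advected pulse efficiently. Theorem 4 identifies the limitation that appears with many pulses. Lanthaler & Stuart (2023) bound the total size of DeepONet and NOMAD on classes of smooth operators. Zhang (2026) obtains sharp Hölder rates in terms of the latent dimension and the size of a generated network. Neither work compares the places where the input enters.

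Jayakumar et al. (2020) showed that multiplicative interactions enlarge the class of functions represented by ReLU networks. Rebain et al. (2022) observed experimentally that splitting a large latent code among the layers works better than supplying it to the first layer. Our lower bounds prove a worst-case form of this effect.

Several tools are borrowed:

- Multiplication through squares, neurons used as registers, and replacement of activations by finite differences are standard (Yarotsky, 2017; Kidger & Lyons, 2020; Siegel, 2023). Theorem 1 is a direct application of them.
- We count linear pieces as in Telgarsky (2016), and sign patterns layer by layer as in Bartlett et al. (1998).
- The use of a Jacobian to bound the number of transmitted real numbers goes back to Abelson (1980). In Theorem 2 we replace its rank by linear relations whose coefficients are low-degree polynomials in the query. This is what gives a bound on many consecutive layers.

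## 3 Operator learning

### 3.1 Problem setting

Following Lee et al., we write an operator as a function $\mathcal O(x,y)$. The vector $x$ encodes the input function, and the query $y$ lies in a compact box $\mathcal Y\subset\mathbb R^{d_y}$.

A target network with $L\ge1$ hidden layers has widths $h_0=d_y,\ h_1,\dots,h_L,\ h_{L+1}=1$ and preactivations

$$
z^1=W^1y+b^1,\qquad z^{\ell+1}=W^{\ell+1}\sigma(z^\ell)+b^{\ell+1}\quad(1\le\ell\le L).
$$

Its output is $z^{L+1}$. Its *architecture* is the list of widths, and its *size* is

$$
N=\sum_{\ell=1}^{L+1}(h_{\ell-1}+1)h_\ell .
$$

As in the target-network bounds of Lee et al., the network that generates parameters from $x$ is not counted.

### 3.2 HyperDeepONet and the variant models

We distinguish three ways of conditioning.

- **HyperDeepONet.** All parameters are bounded functions of $x$.
- **End-conditioned.** The parameters $W^1,b^1,W^{L+1},b^{L+1}$ are arbitrary functions of $x$. The others are *fixed*: they may depend on the operator and the accuracy, but not on $x$.
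- **NOMAD.** Only $b^1$ depends on $x$. The linear map from the latent code to $b^1$ is counted as part of the branch net.

After consecutive affine maps are merged, the end-conditioned class contains all four models in Figure 4 of Lee et al. Some implementations of Shift-DeepONet evaluate one shared trunk at several shifted queries. For these, our bounds apply to the unrolled network.

## 4 Comparison on complexity of HyperDeepONet and its variants

### 4.1 Notations and definitions

**Definition 1 (Spline activation).** A *spline activation* is a continuous function $\sigma:\mathbb R\to\mathbb R$ that has finitely many polynomial pieces and is not a polynomial. The endpoints of the pieces are its *knots*, and $q$ denotes the largest degree of a piece. The activation is *curved* if $q\ge2$.

Curved activations include $\mathrm{ReLU}^2$ and hard-swish. They also include bounded $C^r$ activations, such as integrals of B-splines of degree at least $r\ge1$.

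**Definition 2 (Resolving an operator).** An architecture *resolves* $\mathcal O$, with a given way of conditioning, if for every $\epsilon>0$ its parameters can be chosen so that its output $f_x$ satisfies

$$
\sup_x\|\mathcal O(x,\cdot)-f_x\|_{L^2(\mathcal Y)}\le\epsilon .
$$

The least sizes of resolving architectures are denoted by $N_{\rm hyper}(\mathcal O)$, $N_{\rm end}(\mathcal O)$ and $N_{\rm nomad}(\mathcal O)$.

Clearly $N_{\rm end}\le N_{\rm nomad}$. Only finitely many architectures have size below a given number. Hence a lower bound on $N_{\rm end}$ holds at every sufficiently small $\epsilon$. Implied constants depend only on $\sigma$ and, where it occurs, on the exponent $r$.

### 4.2 Upper bound for the complexity of NOMAD

**Theorem 1 (Emulation).** *Let $\sigma$ be curved. Every HyperDeepONet with a target network of size $N$ and $L$ hidden layers is a uniform limit of NOMAD models of width $O(N)$ with $2L+2$ hidden layers. Their first-layer biases are affine functions of the output of the hypernetwork. In particular, for every operator,*

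$$
N_{\rm nomad}(\mathcal O)=O\big(N_{\rm hyper}(\mathcal O)^3\big).
$$

The construction carries all $N$ parameters through every layer. The proof, in Appendix C.1, also works for tanh and the sigmoid.

### 4.3 Lower bound for curved activations

We now show that this simple construction is optimal. Let $v=T_{2^n}$ be the Chebyshev polynomial of degree $2^n$. For $x=(x_0,\dots,x_{n-1})\in[-1,1]^n$, define

$$
u_x(s)=\frac1{2n+2}\Big(v(s)^n+\sum_{i=0}^{n-1}x_i\,v(s)^i\Big),\qquad s\in[-1,1].
$$

Then $|u_x|\le1/2$. The vector $x$ is an affine function of the values of $u_x$ at any $n$ sensors where $v$ takes distinct values. For an integer $r\ge0$, the *front operator* is

$$
\mathcal S_{n,r}(x,y)=\big(u_x(s)-t\big)_+^r,\qquad y=(s,t)\in[-1,1]^2,
$$

where $(a)_+^0$ means $\mathbf 1_{a>0}$. This is the profile $(-t)_+^r$ after transport for unit time by the shear flow with velocity $(0,u_x(s))$.

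**Theorem 2 (Complexity of the end-conditioned models).** *Let $\sigma$ be curved, and put $\ell^*=\lfloor n/\log_2q\rfloor$.*

1. *A HyperDeepONet target network of constant width and size $O(n)$ resolves $\mathcal S_{n,r}$. Only its biases are generated, and they are affine in $x$.*
2. *Every end-conditioned architecture that resolves $\mathcal S_{n,r}$ satisfies $L>\ell^*$ and*
$$
h_\ell\ge n/4\qquad\text{for all }1\le\ell\le\ell^*.
$$

*Consequently, for $d_y=2$ and $N\to\infty$,*

$$
\sup\{N_{\rm end}(\mathcal O):N_{\rm hyper}(\mathcal O)\le N\}=\Theta(N^3),
$$

*and the same holds with $N_{\rm nomad}$ in place of $N_{\rm end}$.*

The proof has two ideas. First, the last layer cannot create a singularity, so some hidden neuron must cross a knot along the front. Second, a narrow early layer forces a linear relation of low degree among the derivatives of the front with respect to $x$. The front $u_x$ admits no such relation. The details are in Appendix C.2.

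The gap is not caused by counting zero weights. The same two theorems show that the worst-case number of *neurons* is $\Theta(N^2)$.

The gap also occurs inside the smoothness classes of Lee et al. For $r\ge2$, a constant multiple of $\mathcal S_{n,r}$ lies in their unit ball $\mathcal W_{r-1,n+2}$ of $C^{r-1}$. For these operators both bounds hold in the uniform norm.

### 4.4 Lower bound for ReLU

A ReLU network of fixed size cannot multiply to arbitrary accuracy, whereas a generated weight multiplies exactly. This makes the gap much larger. Consider a train of pulses whose widths shrink by the input factor $x$:

$$
\mathcal P_n(x,t)=\sum_{k=0}^{2^n-1}\mathbf 1_{[k,\;k+x^{k+1})}(t),\qquad x\in[0,\tfrac12],\quad t\in[0,2^n].
$$

**Theorem 3 (Complexity for ReLU).** *Let $\sigma$ be ReLU. Then $N_{\rm hyper}(\mathcal P_n)=O(n)$, and every end-conditioned architecture that resolves $\mathcal P_n$ has $2h_1+1\ge2^{n/2}$. Moreover, for $d_y=1$ and $N\to\infty$,*

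$$
\sup\{N_{\rm end}(\mathcal O):N_{\rm hyper}(\mathcal O)\le N\}=2^{\Theta(N)} .
$$

The upper bound in the last formula uses the fact that the generating functions are unrestricted. For the lower bound, we write each pulse width as a ratio of two affine functions of the first-layer parameters. A small space of such functions cannot produce enough independent orders of magnitude. The proof is in Appendix D.

## 5 Solution operator of the advection equation

Lee et al. use the advection of a rectangular pulse as a benchmark. We analyze the same equation with many pulses and a long time horizon. For $x\in[1/4,3/4]^n$, let $u_x$ now denote the $n$-periodic function

$$
u_x=\sum_{k\in\mathbb Z}\mathbf 1_{[k,\;k+x_{k\bmod n})}.
$$

The solution of $\partial_tw=\partial_sw$ with initial data $u_x$ is $w(t,s)=u_x(s+t)$. Recording it at $s=0$ for $K$ periods gives the operator

$$
\mathcal A_{n,K}(x,t)=u_x(t),\qquad t\in[0,nK].
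$$

Since $x_i=\int_i^{i+1}u_x$, averages of sensor values recover $x$ to any desired accuracy.

**Theorem 4 (Complexity of advection).** *Let $\sigma$ be ReLU and let $n,K\ge2$.*

1. *$N_{\rm hyper}(\mathcal A_{n,K})=O(n+\log K)$. For $K\le n$, size $O(n)$ is attained with three hidden layers.*
2. *Both $N_{\rm end}(\mathcal A_{n,K})$ and $N_{\rm nomad}(\mathcal A_{n,K})$ have the order*
$$
\min\Big\{nK,\ \frac{n^2\log K}{\log n}\Big\}.
$$
3. *There is an absolute constant $C$ such that the lower bound in part 2 holds for every end-conditioned model of size $N$, with $L$ hidden layers, whose error is at most $(nN)^{-CL}$.*

The two terms correspond to two strategies. A model can place every jump in its first layer, or it can carry the $n$ pulse widths until it has computed the phase of the query. The theorem shows that no other strategy improves on these by more than a constant factor. The proof is in Appendix E.

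**Constant depth.** Take $K=n$. HyperDeepONet needs three hidden layers and $O(n)$ parameters. An end-conditioned model with $L$ hidden layers needs $\Omega(n^2)$ parameters already at error $n^{-3CL}$.

**Long horizon.** Take $K=2^n$. The two sizes are then $O(n)$ and $\Theta(n^3/\log n)$.

## 6 Conclusion and discussion

Generating the middle layers of a target network gives a provable advantage over all four models considered by Lee et al. For curved spline activations, the largest possible advantage is cubic. For ReLU with one query variable, it is exponential. A polynomial advantage is already present for linear advection.

These results compare target networks on individual operators. They are not minimax rates on a Sobolev ball, and they do not concern training. The constructions use large weights as the error decreases. The lower bounds rely on the absence of skip connections from the input to the middle layers.

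Two questions remain. First, we have no matching lower bound for tanh or the sigmoid. Second, Theorems 2 and 3 give no explicit accuracy threshold. At moderate accuracy, a very deep network can pack several numbers into one neuron (Vardi et al., 2022), and it would be interesting to find the full trade-off.

## A Notations and cited results

We write $H=\mathbf 1_{[0,\infty)}$ for the step function and

$$
\rho_\eta(a)=\frac{a_+-(a-\eta)_+}{\eta}
$$

for its ramp approximation. The ramp takes values in $[0,1]$ and equals $H$ outside $[0,\eta]$.

We use three facts about semialgebraic sets (van den Dries, 1998, Chapters 2, 3, 6 and 7).

- **(S1)** First-order formulas in polynomial inequalities define semialgebraic sets. A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S2)** In a semialgebraic family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.
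- **(S3)** The common domain of finitely many semialgebraic functions has a cylindrical decomposition into finitely many connected $C^1$ cells, on each of which all the functions are $C^1$.

We also use Warren's bound (Warren, 1968), in the form given by Goldberg & Jerrum (1995).

- **(W)** If $M\ge p$, then $M$ real polynomials of degree at most $d$ in $p$ variables take at most $(8edM/p)^p$ sign vectors in $\{-,0,+\}^M$.

## B Two lemmas on target networks

### B.1 Replacing the activation

**Lemma 1.** *Let $\sigma$ be a spline activation. The identity and ReLU are locally uniform limits of $\sigma$-networks with one hidden layer of bounded width. If $\sigma$ is curved, so is the square.*

*Proof.* Choose $a$ inside a piece with $\sigma'(a)\ne0$. As $\eta\to0$,

$$
\frac{\sigma(a+\eta t)-\sigma(a)}{\eta\,\sigma'(a)}\to t .
$$

A second difference at a point where $\sigma''\ne0$ gives $t^2$ in the same way.

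For ReLU, take a knot $\kappa$ whose adjacent polynomials differ. Let $j\ge1$ be the order to which their difference vanishes at $\kappa$. Near $\kappa$, the function $g=\sigma^{(j-1)}$ is continuous, and it is a uniform limit of difference quotients involving $j\le q$ translates of $\sigma$. Its one-sided derivatives $g'_\pm$ at $\kappa$ differ, and

$$
\frac{g(\kappa+\eta t)-g(\kappa)}{\eta}\to g'_-\,t+(g'_+-g'_-)\,t_+\qquad(\eta\downarrow0).
$$

Subtracting an approximation of the linear term completes the proof. ∎

We may therefore build networks whose neurons use any of these functions, or $\sigma$ itself. When the parameters and queries range over bounded sets, replacing the neurons layer by layer gives uniform approximation by $\sigma$-networks of a single architecture. The depth is unchanged, and the widths grow by a constant factor.

In each layer, the new weights are linear in the old weights, and the new biases are affine in the old weights and biases. Thus a NOMAD remains a NOMAD. Likewise, a model in which only the biases are generated, affinely in $x$, keeps this property.

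### B.2 Switches

A *pattern* $\pi$ assigns a piece of $\sigma$ to every hidden neuron. Replacing $\sigma$ at each neuron by the assigned polynomial turns $z^j$ into a polynomial map $z^{j,\pi}$. Its total degree in $y$ is at most $q^{j-1}$.

Fix all parameters, and restrict the network to a line with coordinate $t$. A point $t_0$ is a *switch of layer $j\le L$* if some coordinate $z^j_a$ equals a knot at $t_0$ and is not constant on any neighborhood of $t_0$. Switches do not depend on the last layer.

**Lemma 2.**

(a) *On an open interval with no switches of layers below $j$, we have $z^j=z^{j,\pi}$ for a single pattern $\pi$.*

(b) *Let $j$ be the lowest layer with a switch at $t_0$. Then $t_0$ is a root of a nonzero polynomial $z_a^{j,\pi}(t)-\kappa$, where $\kappa$ is a knot. The pattern can be read from the values of the lower preactivations at $t_0$.*

(c) *There is $\gamma=\gamma(q,L,r)>0$ with the following property. If the squared $L^2$ distance between the output and $(t^*-t)_+^r$ on $(t^*-\eta,t^*+\eta)$ is less than $\gamma\eta^{2r+1}$, then this interval contains a switch. For ReLU and $r=0$, we can take $\gamma=1/8$.*

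(d) *For ReLU, the layers below $j$ have fewer than $\prod_{i<j}(h_i+1)$ switches in total.*

*Proof.* (a) For each lower neuron and each knot, the set where the preactivation equals the knot is both open and closed in the interval. Hence the preactivation stays in one closed piece of $\sigma$.

(b) Each lower preactivation either avoids the knots at $t_0$ or is constant near $t_0$. So $z^j=z^{j,\pi}$ near $t_0$, for any pattern whose closed pieces contain the lower preactivations at $t_0$. The switching coordinate is not constant there.

(c) Without a switch, (a) shows that the output is a polynomial of degree at most $q^L$ on the interval. Let $\gamma$ be the squared distance in $L^2(-1,1)$ from $(-t)_+^r$ to these polynomials. It is positive, and rescaling gives the claim. The squared distance from a unit step to the affine functions is $1/8$.

(d) If the layers below $i$ have $P$ switches, they cut the line into $P+1$ intervals. On each interval, every neuron of layer $i$ is affine and adds at most one switch. Thus $P+1$ grows by a factor of at most $h_i+1$. ∎

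## C On complexity for curved activations

### C.1 Proof of Theorem 1

Let $\Theta(x)\in\mathbb R^N$ be the output of the hypernetwork. We build a network with identity, square and $\sigma$ neurons. Its first hidden layer holds $(y,\Theta)$. This layer has fixed weights and the bias $(0,\Theta(x))$.

Suppose that a layer holds $\Theta$ and the vector $a$ entering layer $\ell$ of the original network. The next layer copies $\Theta$ and computes all the squares $(W^\ell_{ij}\pm a_j)^2$. Since

$$
4W^\ell_{ij}a_j=(W^\ell_{ij}+a_j)^2-(W^\ell_{ij}-a_j)^2,
$$

the vector $z^\ell$ is a fixed linear function of this layer. If $\ell\le L$, the following layer holds $\Theta$ and $\sigma(z^\ell)$. If $\ell=L+1$, we output $z^\ell$.

There are $2L+2$ hidden layers, each of width at most $3N$. Lemma 1 converts the network into a NOMAD with activation $\sigma$. It has $O(NL)$ neurons and size $O(N^2L)$, and $L\le N$. ∎

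### C.2 Proof of Theorem 2

**Part 1.** Starting from $s$, apply $a\mapsto2a^2-1$ a total of $n$ times to obtain $v(s)$. Then start from $a=1$ and apply

$$
a\mapsto a\,v(s)+x_i,\qquad i=n-1,\dots,0,
$$

while carrying $v(s)$ and $t$. This gives $(2n+2)u_x(s)$. Each product uses two squares, and each $x_i$ enters as a bias.

For $r\ge1$, finish with a ReLU and $r-1$ products. For $r=0$, finish with $\rho_\eta(u_x(s)-t)$, whose $L^2$ error is at most $\sqrt{2\eta}$. Lemma 1 gives part 1.

**Part 2.** Fix an end-conditioned architecture that resolves $\mathcal S_{n,r}$. Write $\omega$ for the fixed parameters and $\theta=(W^1,b^1)$ for the first layer. Put

$$
\Delta=2^n-1,\qquad\Gamma=n4^n .
$$

For $\ell\le\ell^*$, every $z^{\ell,\pi}$ has degree at most $q^{\ell-1}\le\Delta$ in $(s,t)$.

A *label* $\lambda=(\pi,j,a,\kappa)$ consists of a pattern, a hidden layer, a neuron of that layer and a knot. Let $M_0$ be the number of labels, and define the polynomial

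$$
\Psi_\lambda(\omega,\theta,s,t)=z_a^{j,\pi}-\kappa .
$$

*Step 1: one neuron follows the front.* Let $0<\delta<1/2$. Choose a model whose squared error is at most $\gamma\delta^{2r+1}$, and fix $x$. By Markov's inequality, the squared error on the vertical line at $s$ is less than $\gamma\delta^{2r+1}$ for a set of $s\in[-1,1]$ of measure at least $1$. By Lemma 2(b,c), each such $s$ lies in one of the sets

$$
A_\lambda=\big\{s\in[-1,1]:\ \Psi_\lambda(\omega,\theta,s,\cdot)\not\equiv0\text{ and has a root within }\delta\text{ of }u_x(s)\big\}.
$$

By (S2), each $A_\lambda$ has at most $M_1$ components, where $M_1$ is independent of $\delta,\omega,\theta,x$. Hence some $A_\lambda$ contains an open interval of length $1/(M_0M_1)$.

Fix a finite grid $S\subset[-1,1]$ that has at least $\Gamma$ points in every such interval. We have proved the following statement, in which the last layer no longer appears.

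> For every $\delta\in(0,1/2)$ there is $\omega$ such that, for every $x$, there are $\theta$, a label $\lambda$, distinct points $s_1,\dots,s_\Gamma\in S$ and numbers $t_1,\dots,t_\Gamma$ with the following properties. Each $t_k$ satisfies $|t_k-u_x(s_k)|\le\delta$, and is a root of the nonzero polynomial $\Psi_\lambda(\omega,\theta,s_k,\cdot)$.

Let $\mu_k\le q^L$ be the multiplicity of this root.

*Step 2: the derivatives of the roots converge.* The statement above is first-order. By (S1), we can choose $\omega$ as a semialgebraic function of $\delta$. We can then choose all the remaining data as semialgebraic functions of $(x,\delta)$.

Apply (S3), with $\delta$ as the last coordinate. Over an open cell in the $x$-space, take the lowest band, which has the form $\{0<\delta<g(x)\}$ with $g$ positive and continuous. Choose a compact cube $V$ inside the open cell, and put $\delta_0=\min_Vg$. On a neighborhood of $V\times(0,\delta_0)$, the functions $\theta$ and $t_k$ are $C^1$. The data $\lambda,s_k,\mu_k$ take finitely many values, so they are constant there.

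Put $f_k=t_k-u_x(s_k)$, so that $|f_k|\le\delta$. Consider a segment of $V$ parallel to the $i$-th axis. By (S2), the sets where $\partial_{x_i}f_k$ is positive or negative on this segment have at most $M_2$ components in total. The bound $M_2$ is independent of $\delta$ and of the segment. The integral of $|\partial_{x_i}f_k|$ along the segment is therefore at most $2M_2\delta$.

Integrate over $V$ and sum over $i$ and $k$. We obtain a point $x^\delta\in V$ at which

$$
\Big|\partial_{x_i}t_k(x^\delta,\delta)-\frac{v(s_k)^i}{2n+2}\Big|\le C_0\delta\qquad\text{for all }i,k,\tag{1}
$$

with $C_0$ independent of $\delta$.

*Step 3: a relation of low degree.* Let $j$ be the layer in the constant label $\lambda$. Suppose that part 2 fails. Then either $j\le\ell^*$, or $j>\ell^*$ and $h_\ell<n/4$ for some $\ell\le\ell^*$.

For each $\delta<\delta_0$, we claim that there is a nonzero vector $c=(c_0,\dots,c_{n-1})$ of polynomials in $(s,t)$, of degree at most $\Delta$ in each variable, such that at $x=x^\delta$,

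$$
\sum_{i=0}^{n-1}c_i(s_k,t_k)\,\partial_{x_i}t_k=0\qquad(k=1,\dots,\Gamma).\tag{2}
$$

If $j\le\ell^*$, take $c=(\Psi_\lambda,0,\dots,0)$, with $\omega$ and $\theta$ evaluated at $(x^\delta,\delta)$.

In the other case, fix $\delta$. Let $G(x,s,t)\in\mathbb R^{h_\ell}$ be $z^{\ell,\pi}$ evaluated at the parameters $\omega(\delta)$ and $\theta(x,\delta)$. Consider the polynomial identities

$$
\sum_ic_i(s,t)\,\partial_{x_i}G_a(x^\delta,s,t)\equiv0\qquad(a=1,\dots,h_\ell).\tag{3}
$$

They impose at most $h_\ell(2\Delta+1)^2$ homogeneous linear equations on the $n(\Delta+1)^2$ coefficients of $c$. Since $h_\ell<n/4$, there is a nonzero solution.

The layers $\ell+1,\dots,j$ are fixed. Hence $\Psi_\lambda=\Phi\circ G$ for a polynomial $\Phi$ that does not depend on $x$. The chain rule and (3) give

$$
\sum_ic_i\,\partial_{x_i}\Psi_\lambda\equiv0\qquad\text{at }x=x^\delta .\tag{4}
$$

On the line $s=s_k$, division by a monic polynomial gives

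$$
\Psi_\lambda=\big(t-t_k(x)\big)^{\mu_k}\psi_k(x,t).
$$

Here $\psi_k$ is a polynomial in $t$ whose coefficients are $C^1$ in $x$, and $\psi_k(x,t_k(x))\ne0$. Substitute this into (4) and cancel $(t-t_k)^{\mu_k-1}$. We obtain the identity in $t$

$$
-\mu_k\,\psi_k\sum_ic_i(s_k,t)\,\partial_{x_i}t_k+(t-t_k)\sum_ic_i(s_k,t)\,\partial_{x_i}\psi_k\equiv0 .
$$

Setting $t=t_k$ proves (2).

*Step 4: the front admits no such relation.* Normalize the coefficient vector of $c$ to have length one. Along a sequence $\delta\to0$, the vectors $c$ converge to a nonzero limit, still denoted by $c$, and $x^\delta$ converges to some $x\in V$. By (1) and (2), the polynomial

$$
R(s)=\sum_{i=0}^{n-1}c_i\big(s,u_x(s)\big)\,v(s)^i
$$

vanishes at $s_1,\dots,s_\Gamma$.

On the other hand, $R$ is a nontrivial linear combination of the polynomials

$$
s^a\,u_x(s)^b\,v(s)^i,\qquad0\le a,b<2^n,\quad0\le i<n .
$$

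Their degrees $a+2^n(i+nb)$ are pairwise distinct and smaller than $\Gamma$. Thus $R$ is nonzero and has fewer than $\Gamma$ roots. This contradiction proves part 2.

**The worst-case size.** By part 2, a resolving architecture has size at least $(\ell^*-1)n^2/16$ and at least $\ell^*n/4$ neurons. By part 1, we may take $n$ proportional to $N$. Theorem 1 gives the matching upper bounds. ∎

## D Proof of Theorem 3

**Construction.** Start from the pair $(t,\zeta)$ with $\zeta=x$. For $j=n-1,\dots,0$, compute

$$
b=H(t-2^j),\qquad t\leftarrow t-2^jb,\qquad \zeta\leftarrow\zeta-(1-x^{2^j})\,(\zeta+b-1)_+ .
$$

Since $0\le\zeta\le1$, the last update multiplies $\zeta$ by $x^{2^j}$ when $b=1$ and leaves it unchanged otherwise. For a query in $[k,k+1)$, the final pair is $(t-k,\,x^{k+1})$. We output $H(\zeta-t)$.

Now replace $H$ by $\rho_\eta$. The output stays in $[0,1]$, and it is exact outside a set of measure $O(2^n\eta)$. The width is constant, the depth is $O(n)$, and the parameters are polynomials in $x$. Hence $N_{\rm hyper}(\mathcal P_n)=O(n)$.

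**Lower bound.** Fix a resolving end-conditioned architecture of size $N$. Put $K=2^n$ and $p=2h_1+1$, and suppose that $K>p^2$. Define

$$
M=(K+1)N2^N,\qquad M'=1+2^M(p+1)^2,\qquad J=K^2M'^4+1,\qquad Q=10p^8 .
$$

We test the model on the inputs $x=Q^{-1},\dots,Q^{-J}$. By Lemma 2(c), a sufficiently accurate model has, for each test input and each $0\le k<K$, a switch $k+\xi_k$ with

$$
\tfrac12x^{k+1}<\xi_k<\tfrac32x^{k+1}.\tag{5}
$$

Fix such a model. Write $z^1=\alpha t+\beta$ and $\theta=(\alpha,\beta)\in\mathbb R^{2h_1}$.

Under a given pattern, each hidden preactivation is an affine function $\lambda$ of $z^1$, determined by the fixed parameters. There are at most $N2^N$ such functions. By Lemma 2(b), one of them satisfies

$$
\lambda\big(\alpha(k+\xi_k)+\beta\big)=0,\qquad\bar\lambda(\alpha)\ne0,
$$

where $\bar\lambda$ is the linear part of $\lambda$. Therefore

$$
\xi_k=\frac{|f_k(\theta)|}{|g_k(\theta)|},\qquad f_k(\theta)=\lambda(\alpha k+\beta),\quad g_k(\theta)=\bar\lambda(\alpha),
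$$

and both values are nonzero. The functions $f_k$ and $g_k$ belong to a set $\mathcal F$ of at most $M$ affine functions of $\theta$. The set $\mathcal F$ does not depend on $x$.

The affine functions of $\theta$ form a space of dimension $p$. For each subset of $\mathcal F$ with $p+1$ elements, fix a nontrivial relation $\sum_f c_ff=0$. Let $\mathcal R$ consist of $1$ and all ratios $|c_f/c_{f'}|$ of nonzero coefficients in a common relation. Then $|\mathcal R|\le M'$, and $\mathcal R$ is closed under taking reciprocals.

Fix a test input, and consider the members of $\mathcal F$ that are nonzero at its $\theta$. Call two of them *linked* if $|f(\theta)/f'(\theta)|$ is within a factor $p$ of an element of $\mathcal R$.

Among any $p+1$ such members, two are linked. Indeed, the largest term of their relation is cancelled by at most $p$ other terms. So the second largest term is at least $1/p$ times the largest in absolute value.

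A maximal family of pairwise unlinked members thus has at most $p$ elements. Every member is linked to one of these elements, which we call its representative. Since $K>p^2$, there are $k\ne k'$ such that $f_k,f_{k'}$ have the same representative and $g_k,g_{k'}$ have the same representative.

It follows that $\xi_k/\xi_{k'}$ is within a factor $p^4$ of a product of four elements of $\mathcal R$. By (5), $x^{k-k'}$ is within a factor $3p^4$ of this product. Since $Q>9p^8$, a given pair $(k,k')$ and a given product can serve at most one test input. Hence $J\le K^2M'^4$, a contradiction. This proves $2h_1+1\ge2^{n/2}$.

**General upper bound.** For $d_y=1$, Lemma 2(d) shows that a ReLU target network of size $N$ has fewer than $2^N$ breakpoints. Its output is therefore represented exactly by one hidden layer with at most $2^N+1$ neurons. Such a network is end-conditioned. ∎

## E Proof of Theorem 4

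### E.1 Constructions

On $[0,nK)$ we have

$$
u_x(t)=\sum_{k=0}^{nK-1}\big[H(t-k)-H(t-k-x_{k\bmod n})\big].\tag{6}
$$

Replacing $H$ by $\rho_\eta$ gives a NOMAD of size $O(nK)$.

Alternatively, choose a base $D\ge2$ and put $J=\lceil\log_DK\rceil$. For $j=J-1,\dots,0$, apply

$$
t\leftarrow t-nD^j\sum_{a=1}^{D-1}H(t-anD^j).
$$

This reduces $t$ modulo $n$. Then apply (6) for a single period.

With $\rho_\eta$ in place of $H$ and $\eta<1/4$, the output lies in $[0,1]$. It is exact at distance greater than $\eta$ from the jumps. Each reduction step uses one layer of width $O(D)$ followed by one layer of width one. The resulting HyperDeepONet has $2J+1$ hidden layers and size $O(DJ+n)$. The choices $D=2$ and $D=n$ prove part 1.

For NOMAD, take $D=n$. Supply $x$ as the biases of $n$ additional first-layer neurons, and copy these to the layer where they are used. The size is $O(n^2\lceil\log K/\log n\rceil)$.

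Use this construction when $K\ge n$, and the direct construction (6) when $K\le n$. Since $a/\log a$ is increasing up to a constant factor on $[2,\infty)$, this gives the upper bound in part 2.

### E.2 Lower bound

Consider an end-conditioned model of size $N$ with $L$ hidden layers and error $\epsilon\le(nN)^{-CL}$. Put

$$
B=\big\lceil32e\,nN^2(8eN)^{4L}\big\rceil+1 .
$$

For a sufficiently large absolute constant $C$, we have $\epsilon^2<1/(32B)$.

Divide $[1/4,3/4]$ into $B$ equal intervals with endpoints $\tau_0<\dots<\tau_B$. Restrict each $x_i$ to their midpoints, which leaves $B^n$ inputs. Apply Lemma 2(c) with $\eta=1/(4B)$. In every cell $(k,k+1)$, the interval $(k+\tau_{a-1},k+\tau_a)$ centered at $k+x_{k\bmod n}$ contains a switch. By Lemma 2(d),

$$
\prod_{j\le L}(h_j+1)>nK.\tag{7}
$$

**Lemma 3.** *For this model, if $\ell\le L$ and $h_\ell\le n/4$, then*

$$
\prod_{j<\ell}(h_j+1)>K\Big\lfloor\frac n{4h_\ell}\Big\rfloor .
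$$

*Proof.* Put $h=h_\ell$ and $g=4h$. Choose $\lfloor n/g\rfloor$ disjoint blocks of $g$ consecutive cells in each period, and suppose that the inequality fails. By Lemma 2(d), for each input some open block $(k,k+g)$ contains no switch of a layer below $\ell$. On this block,

$$
z^\ell(k+t)=\alpha t+\beta,\qquad0<t<g,\quad(\alpha,\beta)\in\mathbb R^{2h}.
$$

Let $Z$ be the set of all vectors that occur as the $g$ coordinates of $x$ belonging to such a block. An input is determined by the position of the block within the period, an element of $Z$, and its remaining coordinates. Thus

$$
B^n\le n\,|Z|\,B^{n-g}.\tag{8}
$$

We now bound $|Z|$. Choose the switches $k+t_0,\dots,k+t_{g-1}$ found above, one in each cell of the block.

First, count the possible signs of all neurons in layers $\ell,\dots,L$ at these points. Given the signs in the earlier layers, the next layer contributes at most $gN$ fixed polynomials. They have degree at most two in the at most $2g$ variables $(\alpha,\beta,t_0,\dots,t_{g-1})$. By (W), with dummy variables and polynomials added if necessary, each layer multiplies the count by at most $(8eN)^{2g}$.

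There are also at most $N^g$ ways to name a lowest switching neuron at each point. By Lemma 2(b), the signs and the named neurons determine affine functions $\lambda_0,\dots,\lambda_{g-1}$ on $\mathbb R^h$. Each map $t\mapsto\lambda_i(\alpha t+\beta)$ is non-constant and vanishes at $t_i$.

Next, fix these functions. The signs of

$$
\lambda_i\big(\alpha(i+\tau_a)+\beta\big),\qquad0\le i<g,\quad0\le a\le B,
$$

locate each $t_i$ among the $B$ intervals, and so determine the element of $Z$. These are $g(B+1)$ affine functions of $g/2$ variables. By (W), they have at most $(32eB)^{g/2}$ sign vectors. Altogether,

$$
|Z|\le N^g\,(8eN)^{2gL}\,(32eB)^{g/2}.
$$

Combining this with (8) gives $B\le32e\,nN^2(8eN)^{4L}$, contrary to the choice of $B$. ∎

Let $\ell$ be the first hidden layer with $h_\ell\le n/4$, or let $\ell=L+1$ if there is none. Lemma 3 and (7) give, in both cases,

$$
\prod_{j<\ell}(h_j+1)>\max\Big\{K,\ \frac{nK}{8h_\ell}\Big\}.
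$$

In particular $\ell\ge2$. If $\ell=2$, then

$$
N\ge(h_1+1)h_2>\frac{nK}8 .
$$

If $\ell\ge3$, all of $h_1,\dots,h_{\ell-1}$ exceed $n/4$. Since $h/\log(h+1)$ is increasing, each of them satisfies $h_j\ge n\log(h_j+1)/(4\log n)$. Therefore

$$
N\ \ge\ \sum_{j=2}^{\ell-1}h_{j-1}h_j\ \ge\ \frac n8\sum_{j<\ell}h_j\ \ge\ \frac{n^2}{32\log n}\sum_{j<\ell}\log(h_j+1)\ \ge\ \frac{n^2\log K}{32\log n}.
$$

This proves part 3, and hence the lower bound in part 2. ∎
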